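\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\begin{center}\huge{Blind Spots: Selecting Any Threshold with Private Signals over Actions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Precise private signals over the size of an ongoing attack are known to produce a continuum of equilibria in regime change games. We show that signals over the attack can also select any desired threshold. Let agents observe the attack with uniform noise of unit width, and hide an arbitrarily short segment of its range. Then threshold equilibria exist, and all of them have their threshold inside this blind spot. One signal does this for all bounded payoffs that are continuous away from the tipping point and change sign there, and for all regular information over the fundamental that has monotone likelihood ratios and dominance regions. It uses no knowledge of the fundamental, no transfers, and no order of moves. In the standard game with normal errors and a flat prior, every number in $(0,1)$ is the threshold of the unique threshold equilibrium for some signal over actions. If the signal may depend on the attack net of the fundamental, and likelihoods are also analytic, any threshold in $[0,1]$ can be made the unique equilibrium outright.}

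\bigskip
\noindent\emph{A panic, in a word, is a species of neuralgia, and according to the rules of science you must not starve it.}\footnote{Walter Bagehot, \emph{Lombard Street}.}

\section{Introduction}

A bank that fears a run can influence what depositors see of its queue. Two possibilities are well understood. If the queue is hidden, depositors play a global game. With a flat prior and a cost of running $c$, the bank fails whenever its strength is below $1-c$, so sound banks are lost to panics (Morris and Shin 1998, 2003). If the queue is seen precisely, Grafenhofer and Kuhle (2019, 2021) show that a continuum of failure thresholds is consistent with equilibrium, although all signals are private.

Those authors remark that banks build lobbies to keep queues off the street. We take this remark as a design problem. Which outcomes can be secured by someone who knows nothing about the fundamental, and who controls only how the crowd appears to its own members?

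Our main result is that any threshold can be secured. Give each agent one position in the queue, drawn uniformly at random, and let him see whether it is occupied. This is equivalent to observing the queue with uniform noise of unit width, and it supports every threshold in $[0,1]$. Now hide an interval $B$ of positions, however short. Proposition \ref{main} shows that threshold equilibria exist, and that \emph{every one of them has its threshold in $B$}. A threshold equilibrium is one in which the regime falls exactly when it is weak enough. Apart from regularity conditions, the result needs only a sign condition on payoffs, monotone likelihood ratios, and dominance regions. The cost of attacking, the prior and the precision of private information are the usual determinants of the threshold. Here they only locate it within $B$.

Under the same assumptions, the conclusion survives small changes in the signal, including unbounded errors (Proposition \ref{robust}). If the signal can respond to the attack net of the fundamental, and likelihoods are analytic, a censored signal implements any threshold as the only equilibrium of any kind (Proposition \ref{tipping}). In the standard game with normal errors and a flat prior, a blind spot at either end of the queue yields exactly one threshold equilibrium, and every threshold in $(0,1)$ can be hit exactly (Proposition \ref{normal}). In that game, a signal that removes almost all panics must respond to the attack nearly as strongly as ours does (Proposition \ref{converse}).

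One limitation should be stated at once. For signals that depend on actions alone, we rule out equilibria without a threshold only in the normal model, and only when information over the fundamental is diffuse enough.

\emph{Interpretation:} A lobby hides the first $\eta$ positions of the queue. Without a lobby, any threshold can prevail. With a lobby that holds everyone, the threshold is $1-c$. With a small lobby, it is below $\eta$. A bank therefore does best by hiding a little of its queue. The same tool serves the other side. An opposition that wants regimes to fall should make turnout visible except near full participation.

\emph{Related literature:} The model and the equilibrium concept are those of Grafenhofer and Kuhle (2019), who build on Carlsson and van Damme (1993), Morris and Shin (1998), and Minelli and Polemarchakis (2003). Their propositions for the model with two signals all establish multiplicity. Proposition \ref{normal} shows that their bound on the noise is sharp for threshold equilibria in the normal model. Angeletos and Werning (2006) study public signals over current actions, and Dasgupta (2007) studies private signals over earlier ones. Kuhle (2026) selects the efficient outcome of a two-player stag hunt through scouting, trembles and a veto over execution.

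Goldstein and Huang (2016), Li, Song and Zhao (2023), Morris, Oyama and Takahashi (2024), and Inostroza and Pavan (2025) design information about the fundamental under adversarial selection. Such static disclosure generally leaves some coordination failure. The closest results to ours remove it with dynamic disclosure. Basak and Zhou (2020) let agents move in sequence and repeatedly announce whether the regime has survived, which eliminates panic in the unique cutoff equilibrium. Basak and Zhou (2025) obtain a unique rationalizable outcome from a timely alert, and Koh, Sanguanmoo and Uzui (2024) use off-path injections of information. All of these policies condition on the fundamental. The blind spot signal does not, and it works in a one-shot game. Our unraveling argument is related to that of Basak and Zhou (2020), most closely in Section \ref{sectip}.

The idea that uniformly spread triggers make a crowd critical, so that a small gap decides the outcome, is due to Granovetter (1978). His triggers are preferences, while ours result from Bayesian inference. Finally, Weinstein and Yildiz (2007) select any rationalizable action by perturbing beliefs about fundamentals. We leave the agents' signals over the fundamental as they are.

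\emph{Organization:} Section \ref{secmodel} sets up the game. Section \ref{secblind} proves the main result. Section \ref{sectip} treats signals over the net attack, Section \ref{secnormal} treats normal errors, and Section \ref{secdisc} concludes.

\section{A regime change game with two signals}\label{secmodel}

Each agent in a unit mass either attacks a regime of strength $\theta\in\R$ or abstains. Abstaining pays zero. Attacking pays $u(A,\theta)$, where $A\in[0,1]$ is the mass of attackers. We write $\chi$ for indicator functions and $|S|$ for Lebesgue measure.

\begin{assumption}\label{a1}
The function $u$ is bounded and measurable, and it is continuous wherever $A\neq\theta$. It is positive if $A>\theta$ and negative if $A<\theta$.
\end{assumption}

The \emph{standard payoff} is $u=\chi_{\{A\ge\theta\}}-c$ with $c\in(0,1)$. Assumption \ref{a1} does not require $u$ to be monotone in $A$.

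The prior has a continuous density $p>0$. It may be improper, and it may incorporate public signals over $\theta$. Each agent sees a private signal $x\in\R$ with continuous density $f(x|\theta)>0$ and distribution function $F(x|\theta)$. We assume $\int f(x|\theta)p(\theta)\,d\theta<\infty$ for every $x$.

\begin{assumption}\label{a2}
For every compact interval $K$ and every integer $n\ge1$,
\[
\sup_{\theta,\theta',\theta''\in K}\int\left(\frac{f(x|\theta')}{f(x|\theta'')}\right)^{n}f(x|\theta)\,dx<\infty .
\]
\end{assumption}

\begin{assumption}\label{a3}
(a) For $\theta'>\theta$, the ratio $f(x|\theta')/f(x|\theta)$ is strictly increasing in $x$. The derivative $\partial_\theta F(x|\theta)$ exists, is continuous, and is negative.

(b) There are $\underline x<\overline x$ such that
\begin{align*}
\underline v(x)&:=\int\inf_a u(a,\theta)\,f(x|\theta)p(\theta)\,d\theta>0\quad\text{for } x\le\underline x,\\
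\overline v(x)&:=\int\sup_a u(a,\theta)\,f(x|\theta)p(\theta)\,d\theta<0\quad\text{for } x\ge\overline x .
\end{align*}
\end{assumption}

\begin{example}\label{ex}
Take the standard payoff, a flat or normal prior, and $x=\theta+\sigma_x\xi$ with $\xi$ standard normal. All three assumptions hold for every $\sigma_x>0$ and every prior precision. This includes the cases in which the game without signals over actions has several equilibria.
\end{example}

Each agent also sees a private signal $y\in\R$ over the attack, with a bounded measurable density $q(y|A)$. Given the state, all signals are independent. A strategy is a measurable probability of attacking $s(x,y)$. If the crowd has size $a$, the mass of agents who want to attack is
\[
H_s(\theta,a)=\iint s(x,y)f(x|\theta)q(y|a)\,dx\,dy .
\]
Against an attack function $A(\cdot)$, the expected payoff from attacking has the sign of
\[
V_A(x,y)=\int u(A(\theta),\theta)\,q(y|A(\theta))f(x|\theta)p(\theta)\,d\theta .
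\]
We call $s$ a best response to $A$ if, almost everywhere, $s=1$ where $V_A>0$ and $s=0$ where $V_A<0$.

\begin{mydef}[Equilibrium]\label{defeq}
A measurable function $A:\R\to[0,1]$ is an equilibrium if $A(\theta)=H_s(\theta,A(\theta))$ for almost every $\theta$, for some best response $s$ to $A$. It is a threshold equilibrium, with threshold $t$, if $u(A(\theta),\theta)$ is positive for almost every $\theta<t$ and negative for almost every $\theta>t$.
\end{mydef}

Up to null sets and the treatment of indifferent agents, this is the equilibrium concept of Grafenhofer and Kuhle (2019). We identify attack functions that agree almost everywhere. Every nonincreasing $A$ has the sign pattern of a threshold equilibrium, with $t=\sup\{\theta:A(\theta)>\theta\}$. The first lemma says that this pattern induces cutoff strategies.

\begin{lemma}\label{cutoff}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $u(A(\theta),\theta)$ be positive below $t$ and negative above $t$, almost everywhere. Then $s=\chi_{\{V_A>0\}}$ is nonincreasing in $x$, and $H_s$ is nonincreasing in $\theta$. If $A$ is an equilibrium, it is supported by this $s$.
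\end{lemma}

\begin{proof}
The ratio $f(x|\theta)/f(x|t)$ falls in $x$ when $\theta<t$ and rises in $x$ when $\theta>t$. Hence $V_A(x,y)/f(x|t)$ is strictly decreasing in $x$, unless $q(y|A(\theta))=0$ for almost every $\theta$. At these exceptional $y$ we have $V_A=0$. By Fubini's theorem they have probability zero in almost every state, so play at them does not affect $H_s(\theta,A(\theta))$. At all other $y$, the best response is unique up to a single value of $x$. Finally, $H_s$ is nonincreasing in $\theta$ because $F(x|\theta)$ is.
\end{proof}

The second lemma says that few agents choose an action that pays only on a small set of states. From now on $K=[-3,3]$.

\begin{lemma}\label{rare}
Let Assumptions \ref{a1} and \ref{a2} hold. For each $n\ge1$ there is a constant $C_n$ with the following property. Fix an attack function $A$, a measurable set $S\subset K$, and a true state $\theta\in K$. Consider an agent who sees $x$ and learns that the state lies in a measurable set $I$. All inclusions are up to null sets.
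\begin{enumerate}
\item If $I\supset[2,3]$ and $u(A(\cdot),\cdot)\le0$ on $I\setminus S$, he weakly prefers to attack with probability at most $C_n|S|^n$.
\item If $I\supset[-2,-1]$ and $u(A(\cdot),\cdot)\ge0$ on $I\setminus S$, he weakly prefers to abstain with probability at most $C_n|S|^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two parts are symmetric, so we prove the first. The payoff is bounded away from zero on $[0,1]\times[2,3]$, and $p$ is bounded above and away from zero on $K$. There is thus a constant $M$, depending only on $u$ and $p$, such that a weak preference for attacking requires
\[
\int_2^3 f(x|\vartheta)\,d\vartheta\le M\int_S f(x|\vartheta)\,d\vartheta .
\]
This is impossible if $|S|=0$. Otherwise it reads $R(x)\ge1/(M|S|)$, where $R(x)$ is the average of $f(x|\cdot)$ over $S$ divided by its average over $[2,3]$. By Jensen's inequality, $R(x)^n$ is at most the average of $(f(x|\theta')/f(x|\theta''))^n$ over $(\theta',\theta'')\in S\times[2,3]$. Assumption \ref{a2} therefore bounds $E[R^n|\theta]$ uniformly, and Markov's inequality gives the claim.
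\end{proof}

\section{Blind Spots and Equilibrium}\label{secblind}

Fix an interval $B=[b_0,b_1]\subset[0,1]$ of length $\eta$. Agents observe the part of the queue that lies outside $B$:
\begin{equation}\label{signal}
y=h_B(A)+\epsilon,\qquad h_B(A):=\big|[0,A]\setminus B\big|,\qquad \epsilon\sim\mathcal U[-\sigma,\sigma].
\end{equation}
A lobby is the case $B=[0,\eta]$, in which $h_B(A)=\max\{A-\eta,0\}$.

For $\sigma\ge\frac12$, this signal is a spot check. Let $j$ be the remainder of $y+\sigma$ modulo $2\sigma$. Whatever $A$ is, $j$ is uniform on $[0,2\sigma)$, and $y+\sigma$ equals $j+2\sigma$ if $h_B(A)>j$ and equals $j$ otherwise. If $j\ge1-\eta$, the agent learns nothing, and we call him \emph{blind}. Almost every smaller $j$ equals $h_B(k)$ for exactly one position $k\notin B$. The agent then learns whether position $k$ is \emph{occupied} ($A>k$) or \emph{vacant} ($A\le k$). Inspected positions have density $1/(2\sigma)$ on $[0,1]\setminus B$.

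Suppose that $\eta=0$ and $\sigma\le\frac12$. Then $A=\chi_{\{\theta<t\}}$ is an equilibrium for every $t\in[0,1]$, because $y$ reveals whether $A$ is zero or one. For $\sigma<\frac12$ this is Proposition 1 of Grafenhofer and Kuhle (2019). At $\sigma=\frac12$, any blind spot changes the picture.

\begin{prop}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let the signal be \eqref{signal} with $\sigma=\frac12$ and $0\le b_0<b_1\le1$. Then a threshold equilibrium exists, and every threshold equilibrium satisfies
\[
b_0<t<b_1 .
\]
\end{prop}

\begin{proof}
Existence is a case of Proposition \ref{robust}(1) below, whose proof does not use the present result. Fix a threshold equilibrium $A$ and the strategy $s$ of Lemma \ref{cutoff}. Let $\Theta$ be the set of full measure on which the conditions of Definition \ref{defeq} hold. We proceed in three steps.

1.) \emph{The attack function.} Let $\alpha_k(\theta)$ and $\beta_k(\theta)$ be the probabilities, in state $\theta$, that $x$ leads an agent to attack after he finds position $k$ occupied or vacant, respectively. Both are nonincreasing in $\theta$. Blind agents have mass $\eta$. By Assumption \ref{a3} they use a finite cutoff $x^*$, and so attack with probability $\gamma(\theta)=F(x^*|\theta)$. Thus
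\[
H_s(\theta,a)=\eta\gamma(\theta)+\int_{[0,a]\setminus B}\alpha_k(\theta)\,dk+\int_{[a,1]\setminus B}\beta_k(\theta)\,dk .
\]
Put $D(\theta,a)=H_s(\theta,a)-a$. Then
\[
D(\theta,a)-D(\theta,a')=\int_a^{a'}\lambda_k(\theta)\,dk,\qquad
\lambda_k:=\begin{cases}1&k\in B,\\ 1-\alpha_k+\beta_k&k\notin B.\end{cases}
\]
Since $\lambda_k\ge0$, the function $D$ is nonincreasing in $a$. For $\theta<\theta'$ and every $a$,
\[
D(\theta,a)-D(\theta',a)\ge\eta\,(\gamma(\theta)-\gamma(\theta'))>0 .
\]
We have $D(\theta,A(\theta))=0$ on $\Theta$, so $A$ is strictly decreasing on $\Theta$. Consequently, on $\Theta$, we have $A>t$ below $t$ and $A<t$ above $t$. In particular $0<t<1$.

Let $\kappa=\eta\min_K|\gamma'|>0$. Apply the last inequality at $a=A(\theta')$ and at $a=A(\theta)$. For $\theta<\theta'$ in $\Theta\cap K$, this gives
\begin{equation}\label{key}
\int_{A(\theta')}^{A(\theta)}\lambda_k(\vartheta)\,dk\ \ge\ \kappa\,(\theta'-\theta)\qquad\text{for both }\vartheta=\theta\text{ and }\vartheta=\theta'.
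\end{equation}

2.) \emph{The threshold is below $b_1$.} Suppose that $t\ge b_1$. Take $t-1<\theta<\theta'<t$ in $\Theta$, and a position $k$ with $A(\theta')<k<A(\theta)$. Then $k>t$, so $k$ is visible.

An agent who finds $k$ occupied knows that the state is below $t$, and this event has positive probability. Hence $\alpha_k=1$. An agent who finds $k$ vacant rules out all states below $\theta$ and none of the states above $t$. Lemma \ref{rare}, with $S=[\theta,t]$ and $n=1$, gives $\beta_k(\theta)\le C_1(t-\theta)$. Inserting both facts in \eqref{key}, we obtain
\begin{equation}\label{drop}
A(\theta)-A(\theta')\ \ge\ \frac{\kappa}{C_1}\cdot\frac{\theta'-\theta}{t-\theta}.
\end{equation}
Choose $\theta_1<\theta_2<\cdots$ in $\Theta\cap(t-1,t)$ with $t-\theta_{i+1}\le(t-\theta_i)/2$. By \eqref{drop}, the attack falls by at least $\kappa/(2C_1)$ at each of these infinitely many steps. This contradicts $0\le A\le1$.

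3.) \emph{The threshold is above $b_0$.} Suppose that $t\le b_0$. Take $t<\theta<\theta'<t+1$ in $\Theta$ and $A(\theta')<k<A(\theta)$. Now $k<t$, so $k$ is again visible. A vacancy reveals that the state is above $t$, so $\beta_k=0$. An occupied position rules out all states above $\theta'$ and none below $t$. The second part of Lemma \ref{rare} gives $1-\alpha_k(\theta')\le C_1(\theta'-t)$. By \eqref{key},
\[
A(\theta)-A(\theta')\ \ge\ \frac{\kappa}{C_1}\cdot\frac{\theta'-\theta}{\theta'-t}.
\]
A sequence that decreases to $t$, and at least halves its distance to $t$ at each step, gives the same contradiction.
\end{proof}

The argument can be read as follows. Suppose the queue at which the regime tips ends at a visible position. Agents who inspect nearby positions then learn almost exactly whether the attack will succeed, and they copy what they see. Each additional attacker fills a position and so recruits almost exactly one more. The queue therefore reacts very strongly to the blind agents, whose behavior varies with $\theta$. This makes a near miss rarer, copying more exact, and the reaction stronger still. Inequality \eqref{drop} shows that no bounded queue can sustain this. The regime can tip only at a position that nobody inspects.

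Threshold equilibria here are the same as equilibria in cutoff strategies. One direction is Lemma \ref{cutoff}. For the other, a supporting strategy that is nonincreasing in $x$ makes $\gamma$ strictly decreasing, by Assumption \ref{a3}, and then $A$ is decreasing as in Step 1.

\subsection{Other Error Distributions}

Proposition \ref{main} does not depend on the errors being exactly uniform. Write $q_B$ for the density of the signal in that proposition, and put
\[
\|q-q'\|:=\sup_a\ \tfrac12\int|q(y|a)-q'(y|a)|\,dy .
\]
The \emph{modulus} of $q$ is the smallest $g$ such that
\[
\tfrac12\int|q(y|a)-q(y|a')|\,dy\le g\,|a-a'|\quad\text{for all }a,a' .
\]
Every $H_s(\theta,\cdot)$ is Lipschitz with constant $g$. So $g$ bounds the number of agents whom one more attacker can recruit. The signal \eqref{signal} has modulus at most $1/(2\sigma)$.

\begin{prop}\label{robust}
Let Assumptions \ref{a1}--\ref{a3} hold.
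\begin{enumerate}
\item Every signal with modulus at most one has a threshold equilibrium.
\item For every $B$ of positive length there is $\varepsilon>0$, which may depend on $u$, $p$ and $f$, with the following property. If $\|q-q_B\|<\varepsilon$, then every threshold equilibrium under $q$ has $b_0<t<b_1$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{approbust}.
\end{proof}

\begin{example}
Add an independent normal error to the signal of Proposition \ref{main}. The total error is then smooth and unbounded, so no observation is conclusive. The modulus is still at most one, and the distance to $q_B$ tends to zero with the added variance. For a small variance, both conclusions of Proposition \ref{main} continue to hold.
\end{example}

\section{Censored Information over the Tipping Point}\label{sectip}

Grafenhofer and Kuhle (2019) also consider signals over the net attack $A-\theta$, such as the excess of withdrawals over reserves. They again find a continuum of equilibria. We censor this signal. For $\tau\in[0,1]$, replace $y$ by
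\begin{equation}\label{net}
z=\min\big\{\max\{A-\theta,\,-\tau\},\,1-\tau\big\}+\rho,\qquad\rho\sim\mathcal U[-\tfrac12,\tfrac12].
\end{equation}
Definition \ref{defeq} applies with the density of $z$ given $(A,\theta)$ in place of $q$. We say that $f$ is \emph{analytic} if $\theta\mapsto\int\varphi(x)f(x|\theta)\,dx$ is real analytic for every bounded measurable $\varphi$. This holds in Example \ref{ex}. The next result needs neither Assumption \ref{a3} nor a restriction to threshold equilibria.

\begin{prop}\label{tipping}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $f$ be analytic. With the signal \eqref{net}, the game has exactly one equilibrium, namely $A=\chi_{\{\theta<\tau\}}$.
\end{prop}

\begin{proof}
Write $w(\theta)=A(\theta)-\theta$. As in Section \ref{secblind}, the signal amounts to drawing $k$ uniformly from $(-\tau,1-\tau)$ and learning whether $k$ is occupied ($w>k$) or vacant ($w\le k$).

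Under $A=\chi_{\{\theta<\tau\}}$, every position is occupied when $\theta<\tau$, and then $u(1,\theta)>0$. Every position is vacant when $\theta>\tau$, and then $u(0,\theta)<0$. Copying the observation is optimal and reproduces $A$, so $A$ is an equilibrium.

Now take any equilibrium, and define $\alpha_k$ and $\beta_k$ as before. Statements about $k$ and $\theta$ hold almost everywhere. Each position is occupied when $\theta<-1$ and vacant when $\theta>2$, so both observations occur with positive probability. An occupied $k>0$ reveals success, so $\alpha_k=1$ for $k>0$. Likewise $\beta_k=0$ for $k<0$. Put
\[
Q(\theta):=\tau-\theta+\int_0^{1-\tau}\beta_k(\theta)\,dk-\int_{-\tau}^0(1-\alpha_k(\theta))\,dk .
\]
If $-\tau\le w(\theta)\le1-\tau$, the equilibrium condition is $\theta+w=\int_{-\tau}^w\alpha_k\,dk+\int_w^{1-\tau}\beta_k\,dk$. It rearranges to
\begin{equation}\label{Q}
Q(\theta)=\begin{cases}\int_0^{w(\theta)}\beta_k(\theta)\,dk&\text{if }w(\theta)\ge0,\\[1mm]
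-\int_{w(\theta)}^0(1-\alpha_k(\theta))\,dk&\text{if }w(\theta)\le0.\end{cases}
\end{equation}
The function $Q$ is analytic and unbounded, so it has finitely many zeros in $K$, each of finite order. Let $n\ge1$ bound these orders. Then there is a constant $C$ such that
\begin{equation}\label{sublevel}
\big|\{\theta\in K:|Q(\theta)|\le\delta\}\big|^n\le C\delta\qquad\text{for all }\delta\ge0 .
\end{equation}

For $0\le k\le1-\tau$, let $S_k=\{\theta:0\le w(\theta)\le k\}\subset[-1,1]$. After a vacancy at $k$, attacking can pay only on $S_k$. Lemma \ref{rare} gives $\beta_k\le C_n|S_k|^n$ on $K$. By \eqref{Q}, we have $|Q|\le C_n\int_0^k|S_j|^n\,dj$ on $S_k$. Hence \eqref{sublevel} yields
\[
|S_k|^n\le CC_n\int_0^k|S_j|^n\,dj .
\]
By Gronwall's inequality, $|S_k|=0$ for all $k\in[0,1-\tau]$.

For $-\tau\le k\le0$, let $S_k=\{\theta:k\le w(\theta)\le0\}\subset[0,2]$. The second part of Lemma \ref{rare} gives $1-\alpha_k\le C_n|S_k|^n$ on $K$. The same steps lead to $|S_k|^n\le CC_n\int_k^0|S_j|^n\,dj$, so these sets are null as well.

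Thus, in almost every state, either $w>1-\tau$ or $w<-\tau$. An occupied position therefore reveals success, and a vacant one reveals failure. If $w>1-\tau$, everyone attacks, and so $\theta<\tau$. If $w<-\tau$, nobody attacks, and so $\theta>\tau$.
\end{proof}

With $\tau=0$, agents see only the unserved part of the queue. The regime then falls only when $\theta<0$, where it would fall without any attack, and no agent regrets his action. In Example \ref{ex}, this holds at every precision of private and public information.

\section{Normally Distributed Errors}\label{secnormal}

We return to signals over actions alone. In this section the payoff is standard, the prior is flat, and $x=\theta+\sigma_x\xi$ with $\xi$ standard normal.

\begin{prop}\label{normal}
Consider the signal \eqref{signal} with a lobby $B=[0,\eta]$, where $0\le\eta\le1$.
\begin{enumerate}
\item If $\sigma>\frac12$, or if $\sigma=\frac12$ and $\eta>0$, there is exactly one threshold equilibrium. Its threshold $t(\eta,\sigma)$ is continuous on this parameter set and does not depend on $\sigma_x$. Moreover,
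\[
(1-c)\,\eta\le t(\eta,\tfrac12)<\eta .
\]
\item If $\sqrt{2\pi}\,\sigma_x\big(1-\frac1{2\sigma}\big)>1$, there is no other equilibrium.
\end{enumerate}
Furthermore, for every $t^*\in(0,1)$ there is a signal \eqref{signal}, with $\sigma>\frac12$ and with $B=[0,\eta]$ or $B=[1-\eta,1]$, that has the following property. For every $\sigma_x$ it has exactly one threshold equilibrium, whose threshold is $t^*$. For large $\sigma_x$ it has no other equilibrium.
\end{prop}

\begin{proof}
See Appendix \ref{appnormal}.
\end{proof}

The proof reads the attack function as a distribution function, and shows that it solves a balance equation for a Markov chain with restarts. For $\eta=0$, the result locates the boundary of multiplicity in the original model with uniform errors over actions. There is a continuum of threshold equilibria when $\sigma\le\frac12$, and exactly one when $\sigma>\frac12$.

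Our signals lie on or near this boundary, with a modulus close to one. Signals with a modulus bounded below one cannot match them.

\begin{prop}\label{converse}
If the signal over actions has modulus $g<1$, every threshold equilibrium satisfies
\[
t\ge(1-c)\frac{(1-g)^2}{1+g}.
\]
\end{prop}

\begin{proof}
See Appendix \ref{appconverse}.
\end{proof}

\section{Discussion}\label{secdisc}

Whether agents can see each other is usually treated as a matter of precision, with uniqueness at one end and multiplicity at the other. Our results show that it also matters \emph{which} attack sizes they can tell apart. When one attacker recruits one more at every visible position, the threshold moves to the hidden positions. Whoever chooses the blind spot therefore chooses the threshold, without having to learn the fundamental.

The equilibria we use do not require the crowd to guess among several steady states. Hold the equilibrium strategy of Proposition \ref{main} fixed, and let the crowd adjust according to $\dot a=H_s(\theta,a)-a$. The right side is nonincreasing in $a$ and strictly decreasing in $\theta$. So, for almost every $\theta$, the crowd converges to $A(\theta)$ from any initial size. What the model does require, like that of Grafenhofer and Kuhle, is that agents can join or leave until the crowd has settled.

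We have not shown that a blind spot excludes equilibria in which success and failure alternate as $\theta$ rises. Lemma \ref{cutoff} implies that best responses starting from a nonincreasing attack function do not lead to them. Propositions \ref{tipping} and \ref{normal} give conditions under which they do not exist. For precise information over the fundamental and signals over actions alone, we leave the question open.

\appendix

\section{Proof of Proposition \ref{robust}}\label{approbust}

Give strategies the weak$^*$ topology of $L^\infty(\R^2)$. Let $\mathcal M$ be the set of strategies that are nonincreasing in $x$, up to null sets. It is defined by the inequalities $s(x,y)\ge s(x+r,y)$ almost everywhere, for rational $r>0$. It is therefore convex, compact and metrizable. For $s\in\mathcal M$, the function $H_s$ is nonincreasing in $\theta$.

Put $\omega(x)=e^{-|x|}/\int f(x|\theta)p(\theta)\,d\theta$. Then $\omega fp$ is integrable in $(x,\theta)$, and $\omega V_A\in L^1(\R^2)$. A strategy is a best response to $A$ if and only if it maximizes $\iint s\,\omega V_A$ among all strategies. Superscripts indicate the signal where needed.

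\begin{lemma}\label{limit}
Let $q$ have modulus at most one, let $\|q_n-q\|\to0$, and let $s_n\to s$.
\begin{enumerate}
\item For every $\theta$, $H^{q_n}_{s_n}(\theta,\cdot)\to H^q_s(\theta,\cdot)$ uniformly.
\item Let $A_n\to A$ almost everywhere, with $A$ nonincreasing. If $s_n$ is a best response to $A_n$ under $q_n$, then $s$ is a best response to $A$ under $q$.
\item If, in addition, $s_n$ supports $A_n$ as a threshold equilibrium with threshold $t_n$, then $A$ is a threshold equilibrium under $q$, with threshold $\lim t_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $|H^{q_n}_{s_n}-H^q_{s_n}|\le\|q_n-q\|$. The functions $H^q_{s_n}(\theta,\cdot)$ are $1$-Lipschitz and converge pointwise, hence uniformly.

2. The equation $A(\theta)=\theta$ has at most one solution. So, for almost every $\theta$, we have $u(A_n(\theta),\theta)\to u(A(\theta),\theta)$ and $q_n(\cdot|A_n(\theta))\to q(\cdot|A(\theta))$ in $L^1$. By dominated convergence, $\omega V^{q_n}_{A_n}\to\omega V^q_A$ in $L^1$. For every strategy $s'$, we can thus pass to the limit in $\iint(s_n-s')\,\omega V^{q_n}_{A_n}\ge0$.

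3. The first two parts show that $A$ is an equilibrium. It is nonincreasing, so it has a threshold $t$. For almost every $\theta<t$ we have $A_n(\theta)>\theta$ for large $n$, and hence $t_n\ge\theta$. States above $t$ are treated in the same way, so $t_n\to t$.
\end{proof}

\emph{Existence.} First let $q$ have modulus below one. For $s\in\mathcal M$, the contraction $H_s(\theta,\cdot)$ has a unique fixed point $A_s(\theta)$, which is nonincreasing in $\theta$. Let $\mathcal B(s)$ be the set of best responses to $A_s$ that lie in $\mathcal M$. It is convex, and it is nonempty by Lemma \ref{cutoff}. If $s_n\to s$, then $A_{s_n}\to A_s$ pointwise by Lemma \ref{limit}(1). So $\mathcal B$ has a closed graph by Lemma \ref{limit}(2).

By Glicksberg (1952), a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space into itself, has a fixed point. If $s\in\mathcal B(s)$, then $A_s$ is a nonincreasing equilibrium, and hence a threshold equilibrium.

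If $q$ has modulus one, apply this to $q_n(y|a)=(1-\frac1n)q(y|a)+\frac1nq(y|0)$. By compactness of $\mathcal M$ and Helly's selection theorem, the strategies and the nonincreasing attack functions converge along a subsequence. Lemma \ref{limit}(3) shows that the limit is a threshold equilibrium.

\emph{Robustness.} Suppose the second claim fails. Then there are signals $q_n$ with $\|q_n-q_B\|\to0$, and threshold equilibria $A_n$ with $t_n\notin(b_0,b_1)$. By Lemma \ref{cutoff} they are supported by strategies $s_n\in\mathcal M$. Along a subsequence, $s_n\to s\in\mathcal M$.

Let $Y$ be the set of blind realizations of $y$. It has length $\eta$, and $q_B(y|a)=1$ on $Y$ for all $a$. Put $v_n(x)=\int u(A_n(\theta),\theta)f(x|\theta)p(\theta)\,d\theta$. Then
\[
\iint_{\R\times Y}\omega\,\big|V^{q_n}_{A_n}-v_n\big|\le4\sup|u|\cdot\|q_n-q_B\|\to0 .
\]
We have $v_n\ge\underline v$, and $V^{q_n}_{A_n}\le0$ almost everywhere on $\{s_n<1\}$. It follows that
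\[
\iint_{(-\infty,\underline x]\times Y}(1-s_n)\,\omega\underline v\to0 .
\]
So $s=1$ on $(-\infty,\underline x]\times Y$. In the same way, $s=0$ on $[\overline x,\infty)\times Y$. The blind agents' average strategy is thus a mixture of finite cutoffs, and $H^{q_B}_s$ is strictly decreasing in $\theta$.

Also $H^{q_B}_s(\theta,a)-a$ is continuous and nonincreasing in $a$. Its zeros in $[0,1]$ therefore form a nonempty interval $Z(\theta)$, and $Z(\theta)$ lies strictly above $Z(\theta')$ when $\theta<\theta'$. All but countably many of these disjoint intervals are points. Any selection $A(\theta)\in Z(\theta)$ is decreasing. By Lemma \ref{limit}(1), $A_n\to A$ almost everywhere. By Lemma \ref{limit}(3), $A$ is a threshold equilibrium under $q_B$ with threshold outside $(b_0,b_1)$. This contradicts Proposition \ref{main}.\qed

\section{Proof of Proposition \ref{normal}}\label{appnormal}

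Put $g=1/(2\sigma)\le1$. A threshold equilibrium exists by Proposition \ref{robust}. Take one, with threshold $t$. Its attack function is nonincreasing. For $g<1$ this holds because $H_s$ is a contraction in $a$ and nonincreasing in $\theta$. For $g=1$ it was shown in the proof of Proposition \ref{main}.

1.) \emph{A balance equation.} Measure states and signals by $\ell=(t-\theta)/\sigma_x$ and $\zeta=(t-x)/\sigma_x=\ell-\xi$. The attack succeeds when $\ell>0$. Given $\zeta$ alone, $\ell$ is normal with mean $\zeta$ and variance one. The function $a(\ell)=A(t-\sigma_x\ell)$ is nondecreasing. Position $k$ is occupied when $\ell$ exceeds
\[
r(k):=\inf\{\ell:a(\ell)>k\}\in[-\infty,\infty].
\]
Let $m$ be the law of $r(k)$ for $k$ uniform on $[0,1]$. Its distribution function equals $a$ almost everywhere.

An agent whose position has $r(k)=r$ attacks exactly when $\ell$ exceeds a random level. The law $P_r$ of this level is as follows, with $\Phi$ the standard normal distribution function.
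\begin{itemize}
\item If $r=\pm\infty$, or if the agent is blind, he attacks when $\Phi(\zeta)>c$. The level is $\Phi^{-1}(c)+\xi$. We call its law $P_\infty$.
\item If $0<r<\infty$, he attacks when his position is occupied. After a vacancy he attacks when $\zeta>\zeta_r$, where $\Phi(-\zeta_r)/\Phi(r-\zeta_r)=1-c$. The level is $\min\{r,\zeta_r+\xi\}$.
\item If $-\infty<r<0$, he abstains after a vacancy. Otherwise he attacks when $\zeta>\zeta_r$, where $\Phi(\zeta_r)/\Phi(\zeta_r-r)=c$. The level is $\max\{r,\zeta_r+\xi\}$.
\item If $r=0$, he learns the outcome, and the level is zero.
\end{itemize}
Both ratios are strictly monotone in the cutoff and range over $(0,1)$, so $\zeta_r$ is unique and finite. Hence each $P_r$ is a probability measure on $\R$. It has no atom at zero unless $r=0$, and $P_r((-\infty,0))>0$ for $r>0$.

Let $\nu$ be the image of Lebesgue measure on $[\eta,1]$ under $r(\cdot)$. This is $m$ with its lowest mass $\eta$ removed. Write $\nu P=\int P_r\,\nu(dr)$. The equilibrium condition equates two distribution functions almost everywhere, so it says
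\begin{equation}\label{balance}
m=\big(1-g(1-\eta)\big)P_\infty+g\,\nu P .
\end{equation}
In particular $m$ is carried by $\R$. Neither $t$ nor $\sigma_x$ appears in \eqref{balance}.

2.) \emph{The measure determines the threshold.} Since $t$ is the threshold,
\[
m((-\infty,0))\le t\le m((-\infty,0]).
\]
By \eqref{balance}, $m(\{0\})=g\,\nu(\{0\})$. If $g<1$, this and $\nu\le m$ give $m(\{0\})=0$. If $g=1$, Proposition \ref{main} gives $m((-\infty,0))\le t<\eta$. Part of any atom at zero would then be removed, so that $\nu(\{0\})<m(\{0\})$, which is impossible. In both cases $t=m((-\infty,0])$.

For $g=1$, we conclude that $\nu$ is carried by $(0,\infty)$. Equation \eqref{balance} also gives $t\ge\eta P_\infty((-\infty,0])=(1-c)\eta$.

3.) \emph{Uniqueness.} Let $(m,\nu)$ and $(m',\nu')$ come from two threshold equilibria, possibly for different values of $\sigma_x$. We claim that they can be labeled so that
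\[
\Delta:=(\nu-\nu')_+\le(m-m')_+ .
\]
This is trivial if $\eta$ is $0$ or $1$. Otherwise let $r_1\ge r_1'$ be the $\eta$-quantiles of $m$ and $m'$. If $r_1>r_1'$, then $\nu$ is carried by $[r_1,\infty)$, where $\nu\le m$ and $\nu'=m'$. The claim follows. If $r_1=r_1'$, choose the labels so that $\nu(\{r_1\})\le\nu'(\{r_1\})$. Then $\Delta$ is carried by $(r_1,\infty)$, where $\nu=m$ and $\nu'=m'$, and the claim follows again.

Subtracting the two versions of \eqref{balance} now gives
\[
\Delta\le(m-m')_+\le g\,\Delta P .
\]
If $g<1$, a comparison of total masses gives $\Delta=0$. If $g=1$, it gives $\Delta=\Delta P$. But $\Delta\le\nu$ is carried by $(0,\infty)$, while $P_r$ charges $(-\infty,0)$ for every $r>0$. So $\Delta=0$ in this case too. Since $\nu$ and $\nu'$ have equal mass, $\nu=\nu'$, and hence $m=m'$. By Step 2 the thresholds agree. For a given $\sigma_x$, so do the attack functions.

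The signal depends continuously on $(\eta,\sigma)$ in the distance $\|\cdot\|$. Compactness of $\mathcal M$, Helly's theorem, Lemma \ref{limit}(3) and uniqueness then show that $t(\eta,\sigma)$ is continuous. This proves the first part.

4.) \emph{Other equilibria.} For any strategy $s$, the total variation distance between two normal laws gives
\begin{equation}\label{lip}
|H_s(\theta,a)-H_s(\theta',a')|\le g\,|a-a'|+\frac{|\theta-\theta'|}{\sqrt{2\pi}\,\sigma_x}.
\end{equation}
If $g<1$, every equilibrium therefore has a version that is Lipschitz with constant $1/(\sqrt{2\pi}\,\sigma_x(1-g))$. When this constant is below one, $A(\theta)-\theta$ is strictly decreasing, so $A$ is a threshold equilibrium. This proves the second part.

5.) \emph{Every threshold is attained.} By \eqref{balance}, $t(1,\sigma)=1-c$. Let $0<t^*\le1-c$. Since $t(t^*,\frac12)<t^*$, continuity gives a $\sigma>\frac12$ with $t(t^*,\sigma)<t^*$. The intermediate value theorem then gives an $\eta$ with $t(\eta,\sigma)=t^*$.

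For $t^*>1-c$, exchange the two actions and replace $(A,\theta,c)$ by $(1-A,1-\theta,1-c)$. This maps the game into one of the same form and turns the blind spot $[1-\eta,1]$ into a lobby. It changes the payoff only where $A=\theta$, which does not matter for a nonincreasing attack function. Step 4 uses only the modulus, so it applies to both kinds of blind spot.\qed

\section{Proof of Proposition \ref{converse}}\label{appconverse}

By \eqref{lip}, which holds for any signal of modulus $g$, we may take $A$ to be continuous. Then $t=A(t)=H_s(t,t)$.

Let $\underline q(y)$ and $\overline q(y)$ be the infimum and supremum of $q(y|a)$ over rational $a$. For $a_0<\dots<a_N$,
\[
\max_i q(y|a_i)\le q(y|a_0)+\sum_{i=1}^N\big(q(y|a_i)-q(y|a_{i-1})\big)_+ .
\]
Hence $\int\overline q\le1+g$. In the same way, $\int\underline q\ge1-g$. Since $a\mapsto q(\cdot|a)$ is continuous in $L^1$, we have $\underline q\le q(\cdot|a)\le\overline q$ almost everywhere, for every $a$.

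Let $\pi=\Phi((x-t)/\sigma_x)$ be the probability of failure given $x$ alone. Almost everywhere,
\[
V_A(x,y)\ge(1-c)(1-\pi)\,\underline q(y)-c\,\pi\,\overline q(y)\ge(1-c)\,\underline q(y)-\pi\,\overline q(y).
\]
So an agent attacks whenever $\pi<(1-c)\underline q(y)/\overline q(y)$, where we read $0/0$ as zero. In state $t$, the variable $\pi$ is uniform on $[0,1]$ and independent of $y$. By the Cauchy--Schwarz inequality,
\[
t=H_s(t,t)\ge(1-c)\int\frac{\underline q^{\,2}}{\overline q}\,dy\ge(1-c)\frac{\big(\int\underline q\big)^2}{\int\overline q}\ge(1-c)\frac{(1-g)^2}{1+g}.
\]
This is the claimed bound.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Angeletos, G.-M. and Werning, I. (2006). Crises and prices: Information aggregation, multiplicity, and volatility. \emph{American Economic Review}, 96(5):1720--1736.
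\item Basak, D. and Zhou, Z. (2020). Diffusing coordination risk. \emph{American Economic Review}, 110(1):271--297.
\item Basak, D. and Zhou, Z. (2025). Panics and early warnings. \emph{Journal of Political Economy}, 133(7).
\item Carlsson, H. and van Damme, E. (1993). Global games and equilibrium selection. \emph{Econometrica}, 61(5):989--1018.
\item Dasgupta, A. (2007). Coordination and delay in global games. \emph{Journal of Economic Theory}, 134:195--225.
\item Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174.
\item Goldstein, I. and Huang, C. (2016). Bayesian persuasion in coordination games. \emph{American Economic Review}, 106(5):592--596.
\item Grafenhofer, D. and Kuhle, W. (2019). Observing actions in Bayesian games. arXiv:1904.10744.
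\item Grafenhofer, D. and Kuhle, W. (2021). Observing actions in global games. arXiv:2111.10554.
\item Granovetter, M. (1978). Threshold models of collective behavior. \emph{American Journal of Sociology}, 83(6):1420--1443.
\item Inostroza, N. and Pavan, A. (2025). Adversarial coordination and public information design. \emph{Theoretical Economics}, 20.
\item Koh, A., Sanguanmoo, S., and Uzui, K. (2024). Informational puts. arXiv:2411.09191.
\item Kuhle, W. (2026). Equilibrium selection in coordination games with planned actions and scouting. arXiv:2609.17608.
\item Li, F., Song, Y., and Zhao, M. (2023). Global manipulation by local obfuscation. \emph{Journal of Economic Theory}, 207.
\item Minelli, E. and Polemarchakis, H. (2003). Information at equilibrium. \emph{Economic Theory}, 21:573--584.
\item Morris, S., Oyama, D., and Takahashi, S. (2024). Implementation via information design in binary-action supermodular games. \emph{Econometrica}, 92(3):775--813.
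\item Morris, S. and Shin, H.~S. (1998). Unique equilibrium in a model of self-fulfilling currency attacks. \emph{American Economic Review}, 88(3):587--597.
\item Morris, S. and Shin, H.~S. (2003). Global games: Theory and applications. In \emph{Advances in Economics and Econometrics, Eighth World Congress}. Cambridge University Press.
\item Weinstein, J. and Yildiz, M. (2007). A structure theorem for rationalizability with application to robust predictions of refinements. \emph{Econometrica}, 75(2):365--400.
\end{list}

\end{document}
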